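\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Joint Network-Source Coding: A Short Achievability Proof for Progressively Refinable Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the lossy communication of one source to several sinks over a network with limited link capacities. Sarshar and Wu gave a region of distortions, defined through continuous rainbow network flows, that is achievable for progressively refinable sources when relays only forward and copy packets. Their proof goes through discrete flows and a convergence theorem for distortion regions. We prove the same result directly. The colors of a flow follow only finitely many routes. We give each route a prime, send the layers of the source code over it modulo powers of that prime, and decode by the Chinese remainder theorem. No approximating flows and no smoothness of the distortion-rate function are needed. An example shows that the refinability assumption cannot be dropped.
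\end{abstract}

\section{Introduction}

\subsection{Joint Network-Source Coding: The Model}\label{sec:form}

In joint network-source coding (JNSC), the sinks of a network all reconstruct the same source, each with a fidelity that depends on what the network can bring to it. The question is which fidelities are possible at the same time. We use the formulation of Sarshar and Wu \cite{sw}, which builds on the network model of \cite{acly}. An instance consists of:\\
(1) A finite directed graph $G\langle V,E\rangle$, possibly with cycles.\\
(2) A capacity $R(e)$ for each edge $e$, in bits per source symbol.\\
(3) A source $X$ and a distortion measure, with distortion-rate function $D_X$.\\
(4) A set $S\subseteq V$ of source nodes, which observe $X$ and encode it jointly, and a set $T\subseteq V$ of sinks.

Achievability has its usual meaning. A vector $(d_t;t\in T)$ is achievable if, for every $\epsilon>0$, some block code for $n$ source symbols puts fewer than $nR(e)$ bits on each edge $e$ and gives each sink $t$ expected distortion at most $d_t+\epsilon$. These vectors form the set ${\cal D}_X(G,S,T,R)$.

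We call $X$ \emph{progressively refinable} if the following holds for all rates $r_1,\dots,r_m\ge0$ and all $\epsilon>0$. For arbitrarily large $n$, the block $X^n$ can be encoded into one bit string such that, for each $j$, the first $\lceil(1+\epsilon)nr_j\rceil$ bits yield expected distortion at most $D_X(r_j)+\epsilon$. The i.i.d.\ Gaussian source under squared error is the standard example \cite{ec}.

The main theorem of \cite{sw} says that ${\cal D}_X(G,S,T,R)$ contains an explicit region ${\cal B}(G)$, recalled in Section~\ref{sec:ach}. Refinability is assumed in the course of the proof there, although it is not written in the statement. We make it part of the statement, since the inclusion can fail without it (Proposition~\ref{prop:need}).

\subsection{Chinese Remainders: a Tool for JNSC}

The only earlier proof of this theorem that we know is the one in \cite{sw}; the companion paper \cite{sw2} deals with discrete flows. That proof first treats descriptions of one common size, built from ideal erasure codes by Priority Encoding Transmission (PET) \cite{pet}. It then lets the size tend to zero and argues, through four lemmas, that the resulting regions converge to ${\cal B}(G)$. One of these lemmas repairs overloaded edges and uses a bound on the derivative of $D_X$. The last approximates continuous flows by discrete ones, and its details are omitted.

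The whole second stage is needed only because the descriptions have equal size, while the flow divides the capacity in arbitrary real proportions. Residues of an integer are free of this restriction. A nonnegative integer is determined by its residues modulo pairwise coprime numbers as soon as their product exceeds it, whatever their individual sizes.

As an illustration, take the five-node network of \cite{sw}, where node 1 feeds nodes 2 and 3, and each of these feeds nodes 4 and 5. Suppose the source is encoded into a coarse index $0\le b_1<8$ and a refinement $0\le b_2<16\cdot27$. Send
\begin{align*}
&(b_1\bmod 8,\ b_2\bmod 16)\quad\text{through node 2,}\\
&(b_1\bmod 9,\ b_2\bmod 27)\quad\text{through node 3.}
\end{align*}
Nodes 2 and 3 learn $b_1$, while nodes 4 and 5 learn both indices. Our proof does exactly this in a general network, with one prime for each route. Rounding the moduli up to prime powers costs a number of bits that does not grow with the block length.

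The ingredients are known. Giving each layer its own share of every packet is the idea of PET, and combining it with routing is the idea of \cite{sw}. Using one packet for each route is close to the use of one packet for each subset of sinks in \cite{var}. Residue codes are classical; see \cite{grs}. They have been used in networks with forwarding relays \cite{clp} and with coding relays \cite{zhang}. Matching the size of a modulus to a weight comes from weighted secret sharing \cite{ib,garg}, where it avoids splitting a party into many parties of unit weight. Our contribution is to observe that this device removes the discrete stage and the convergence argument of \cite{sw} altogether.

Section~\ref{sec:rnf} recalls rainbow network flows. Section~\ref{sec:ach} states and proves the theorem. Logarithms are to base 2.

\section{Rainbow Network Flows}\label{sec:rnf}

The notions in this section are from \cite{sw}. A flow path is a nonempty finite sequence of consecutive edges leading from a node of $S$ to a node of $T$. A continuous rainbow network flow (cRNF) consists of:\\
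(1) A set $W$ of flow paths.\\
(2) A Borel set $f(w)\subseteq\mathbb{R}$ of colors for each $w\in W$.

The \emph{spectrum} of an edge or node $z$ is
\[
\Psi(z)=\bigcup_{w\in W:\ z\text{ lies on }w}f(w).
\]
It is a Borel set, because $W$ is countable. Let $\mu$ be Lebesgue measure. The flow is \emph{admissible} if
\begin{equation}\label{eqn:cap}
\mu(\Psi(e))<R(e)\qquad\text{for all }e\in E.
\end{equation}
Thus a color is charged to an edge only once, however many paths carry it there. The \emph{rainbow flow vector} has the entries
\[
q_t=\mu(\Psi(t)),\qquad t\in T.
\]

\section{Achievability Results}\label{sec:ach}

Let ${\cal H}$ be the set of probability densities on $[0,\infty)$. An admissible cRNF and a density $y\in{\cal H}$ assign to each sink $t$ the rate
\begin{equation}\label{eqn:rate}
r_t=\int_0^{q_t}x\,y(x)\,dx .
\end{equation}
The region ${\cal B}(G)$ is the set of all vectors $(D_X(r_t);t\in T)$ obtained in this way.

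\begin{thm}[Sarshar and Wu \cite{sw}]\label{main}
If $X$ is progressively refinable, then
\[
{\cal B}(G)\subset{\cal D}_X(G,S,T,R),
\]
and relays need only forward and copy packets.
\end{thm}

The theorem rests on one lemma about the delivery of bits, in which the source plays no part.

\begin{lem}\label{lem:bits}
Fix an admissible cRNF and $y\in{\cal H}$. There is a constant $c$ with the following property. For every real $N>0$, the source nodes can give each sink $t$ the first $\lceil Nr_t\rceil$ bits of a string that they share, without error, using at most $N\mu(\Psi(e))+c$ bits on each edge $e$. Relays only forward and copy.
\end{lem}

\begin{IEEEproof}
\emph{Routes.} The route of a color $u\in\mathbb{R}$ is the subgraph of $G$ formed by the paths $w$ with $u\in f(w)$. An edge or node $z$ lies in it exactly when $u\in\Psi(z)$. Since $G$ is finite, there are finitely many distinct nonempty routes $G_1,\dots,G_K$. The set of colors with route $G_i$ is a Boolean combination of edge spectra and is contained in one of them, so it has a finite measure $\mu_i$. For every edge or node $z$,
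\begin{equation}\label{eqn:sum}
\mu(\Psi(z))=\sum_{i:\,z\in G_i}\mu_i .
\end{equation}
Every node of $G_i$ is reachable from $S$ within $G_i$. A packet can therefore be copied from $S$ to all nodes of $G_i$, using only edges of $G_i$ and each at most once.

\emph{Layers.} Number the sinks $1,\dots,m$ so that $q_1\le\dots\le q_m$. Put $q_0=r_0=0$ and $a_j=\int_{q_{j-1}}^{q_j}y(x)\,dx$. Then $\sum_j a_j\le1$, and (\ref{eqn:rate}) gives $r_j-r_{j-1}\le a_jq_j$. Read the bits in positions $\lceil Nr_{j-1}\rceil+1,\dots,\lceil Nr_j\rceil$ as an integer $b_j$, with $b_j=0$ if there are none. Then
\begin{equation}\label{eqn:layer}
0\le b_j<2^{Na_jq_j+1}.
\end{equation}

\emph{Encoding.} Let $p_i$ be the $i$th prime, and let $M_{ij}$ be the least power of $p_i$ with
\[
M_{ij}\ge 2^{Na_j\mu_i+1}.
\]
For all $i$ and $j$, send $b_j\bmod M_{ij}$ over $G_i$. This packet takes $\lceil\log M_{ij}\rceil\le Na_j\mu_i+2+\log p_i$ bits. Sum over $j$ and over the routes that contain an edge $e$. By (\ref{eqn:sum}) and $\sum_ja_j\le1$, the edge carries at most $N\mu(\Psi(e))+c$ bits, where $c=m\sum_{i=1}^K(2+\log p_i)$.

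\emph{Decoding.} If $q_t=0$, then $r_t=0$ and sink $t$ needs nothing. Otherwise $t$ lies on at least one route. Fix $j\le t$. The moduli $M_{1j},\dots,M_{Kj}$ are pairwise coprime, so by the Chinese remainder theorem $t$ knows $b_j$ modulo
\[
\prod_{i:\,t\in G_i}M_{ij}\ \ge\ 2^{Na_jq_t+1}\ \ge\ 2^{Na_jq_j+1},
\]
where the first inequality uses (\ref{eqn:sum}). By (\ref{eqn:layer}), this determines $b_j$. Hence $t$ recovers $b_1,\dots,b_t$, which are the first $\lceil Nr_t\rceil$ bits.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Fix an admissible cRNF and $y\in{\cal H}$. By (\ref{eqn:cap}), every small enough $\epsilon>0$ satisfies $(1+\epsilon)\mu(\Psi(e))<R(e)$ for all $e$. Encode $X^n$ progressively for this $\epsilon$ and the rates $r_t$, and send the string by Lemma~\ref{lem:bits} with $N=(1+\epsilon)n$. Sink $t$ attains distortion at most $D_X(r_t)+\epsilon$. The rate on edge $e$ is at most $(1+\epsilon)\mu(\Psi(e))+c/n$, which is below $R(e)$ for large $n$.
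\end{IEEEproof}

The same proof gives the discrete theorem of \cite{sw}, for descriptions of rate $r$ and PET weights $y_l$. Take $\mu$ to be $r$ times counting measure on the descriptions, replace $y(x)\,dx$ by masses $y_l$ at the points $lr$, and integrate over intervals that are open on the left and closed on the right. Then (\ref{eqn:rate}) becomes $r_t=r\sum_{l\le q_t/r}l\,y_l$.

The proof of Theorem~\ref{main} is complete, and what follows only justifies its hypothesis. Sources that are not refinable are well known \cite{ec}. Their existence alone does not settle the matter, since another code might use the redundancy of the PET layers to make up the loss.

\begin{prop}\label{prop:need}
There are a network and a finite-alphabet i.i.d.\ source, with a bounded single-letter distortion measure, for which ${\cal B}(G)\not\subset{\cal D}_X(G,S,T,R)$.
\end{prop}

\begin{IEEEproof}
Let $X=(A,B)$ consist of 300 independent fair bits, 100 in $A$ and 200 in $B$. A reconstruction $(\hat A,\hat B)$ has distortion $0$ if $B$ is correct, $0.01$ if only $A$ is correct, and $1$ otherwise. Sending $A$ shows that $D_X(100)\le0.01$, and sending $B$ shows that $D_X(200)=0$.

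One source node feeds three sinks $v_1,v_2,v_3$. For each pair $i<j$, both $v_i$ and $v_j$ feed a further sink $v_{ij}$. All capacities are 152. Take three disjoint intervals of length 151, and color all flow paths that contain $v_i$ with the $i$th. Let $y$ equal $1/3$ on $[149,151]$, $1/6$ on $[299,301]$, and $0$ elsewhere. The rate (\ref{eqn:rate}) is then 100 at each $v_i$ and 200 at each $v_{ij}$.

Suppose a code of block length $n$ attains the corresponding distortions within $\epsilon=10^{-5}$. Call a position in the block \emph{good} if there every $v_i$ has distortion below 1 and every $v_{ij}$ has distortion 0. By Markov's inequality, the expected fraction of good positions is at least $1-3(0.01+\epsilon)-300\epsilon>0.96$. At a good position, say that $v_i$ \emph{holds} $B$ if it has $B$ correct, and that it holds $A$ otherwise. In both cases the component held is correct. Let $Z$ record which positions are good and which of the two components each $v_i$ holds there. This leaves nine possibilities per position, so $H(Z)\le4n$.

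For a subset $J$ of the $300n$ bit indices that is determined by $Z$, let $X_J$ denote those source bits. Since $300n\le H(Z)+H(X_J|Z)+(300n-\mathbb{E}|J|)$, we have
\begin{equation}\label{eqn:ent}
H(X_J|Z)\ge\mathbb{E}|J|-4n.
\end{equation}
Fix $i<j$, and let $U_i$ and $U_j$ be the data sent to $v_i$ and $v_j$. Let $P$ index the bits held by both nodes. Let $Q$ index the bits held by either, together with the bits of $B$ at all good positions. Given $Z$, each of $U_i$ and $U_j$ determines $X_P$. Together they determine the output of $v_{ij}$, and hence $X_Q$. By (\ref{eqn:ent}),
\begin{align*}
304n&\ge H(U_i|Z)+H(U_j|Z)\\
&=I(U_i;U_j|Z)+H(U_i,U_j|Z)\\
&\ge H(X_P|Z)+H(X_Q|Z)\\
&\ge\mathbb{E}(|P|+|Q|)-8n.
\end{align*}
The sum of $\mathbb{E}(|P|+|Q|)$ over the three pairs is therefore at most $936n$.

On the other hand, a good position adds 400 to $|P|+|Q|$ if $v_i$ and $v_j$ hold the same component, and 300 if they do not. Two of the three nodes always hold the same component. The sum is thus at least $1000\cdot0.96n=960n$, a contradiction.
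\end{IEEEproof}

\end{document}
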